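# Banach Spaces with the Least q-Uniform Smoothness Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual step size bound in forward-backward methods for accretive operators is governed by the $q$-uniform smoothness coefficient $k_q(X)$. For $q=2$, only Hilbert spaces attain its least value. We ask which smooth real Banach spaces attain the least value $k_q(\mathbb R)$ when $1<q<2$. We prove that attainment is equivalent to a doubling inequality for the Bregman distance of $\|\cdot\|^q$, and that it forces uniform convexity of power type. It occurs for some $q\in(1,2)$ if and only if the unit ball is Gromov hyperbolic in its Hilbert metric. For $L_p$ spaces of dimension at least two, the transition takes place at $q-1\sim \ln 4/(p\ln p)$ as $p\to\infty$.

**Mathematics Subject Classification:** 46B20, 47H06, 47J25, 53C23

**Keywords:** Smoothness coefficient; forward-backward algorithm; Bregman distance; Hilbert metric; Gromov hyperbolicity

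## 1. Introduction

Let $X$ be a real Banach space, let $A$ be $\alpha$-inverse strongly accretive of order $q\in(1,2]$, and let $B$ be m-accretive. To solve $0\in Ax+Bx$, Zhao and Chang [13] combine inertia and viscosity with the maps $T_r=(I+rB)^{-1}(I-rA)$. As in [5, 8], their space is uniformly convex and $q$-uniformly smooth. Their steps obey

$$0<r\le(\alpha q/k_q)^{1/(q-1)}.\tag{1.1}$$

Here $k_q=k_q(X)$ is the best constant in

$$\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+k_q\|y\|^q,\qquad x,y\in X,\tag{1.2}$$

and $j_q$ is the generalized duality mapping. Restriction to a line shows that $k_q(X)\ge c_q:=k_q(\mathbb R)$. We call $X$ **$q$-optimal** if equality holds. These are the spaces in which the range (1.1) is longest.

**Example 1.** We have $c_2=1$. Adding (1.2) for $y$ and $-y$ shows that a 2-optimal norm satisfies the parallelogram inequality, hence the parallelogram law. So the 2-optimal spaces are the Hilbert spaces, the case treated separately in [13, Theorem 3.2].

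**Example 2.** For $1<q<2$, integration of the scalar inequality shows that $L_q$ is $q$-optimal. Its constant appears in Xu [12]. Pinelis [11] identified the same number as the best constant in the von Bahr–Esseen inequality for real martingales.

**Example 3.** Give $\mathbb R^2$ the $\ell_2$ norm where the coordinates have the same sign and the $\ell_4$ norm elsewhere. This space is uniformly convex and 2-uniformly smooth. We shall see that it is not $q$-optimal for any $q$.

These examples raise a question that does not seem to have been asked: *which spaces take over the role of Hilbert spaces when $q<2$?* For smooth spaces and $1<q<2$ we prove the following.

1. $q$-optimality is equivalent to one doubling inequality, and it implies uniform convexity (Theorem 3.1).
2. It is controlled by the asymmetry constant $M$ of the kernel $1-\langle u,jv\rangle$ on the unit sphere. It fails if $q-1\ge 2/M$ and holds if $0<q-1\le 1/(20M(1+\ln M))$. Both bounds are sharp up to absolute factors (Theorems 3.1, 3.2 and 3.4).
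3. It holds for some $q$ exactly when the unit ball is Gromov hyperbolic in its Hilbert metric (Theorem 3.3).
4. For large $p$, the threshold in $L_p$ spaces of dimension at least two is $q-1=(1+o(1))\ln4/(p\ln p)$ (Theorem 3.4).

Asymmetry constants of Bregman distances are used in optimization [1], and powers of the Euclidean norm are treated in [9]. Their relation to doubling and to quasi-triangle inequalities is known from Monge–Ampère theory [6]. Benoist [2] characterized finite-dimensional hyperbolic Hilbert geometries by quasisymmetric convexity of the boundary. The equivalence (iii)⇔(iv) in Theorem 3.3 is a dimension-free version of his result for unit balls, and we prove it directly. The contribution here is the connection with the exact value of $k_q$, together with the thresholds.

## 2. Preliminaries

From now on, $X\neq\{0\}$ is a smooth real Banach space with unit sphere $S$, and

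$$1<q<2,\qquad \varepsilon=q-1,\qquad c=c_q .$$

We put $k_q(X)=\infty$ if (1.2) holds with no constant. For $x\ne0$, let $jx$ be the functional **of norm one** with $\langle x,jx\rangle=\|x\|$. Thus $j_qx=\|x\|^{q-1}jx$. The Bregman distance, also used with $q=2$, is

$$D_q(z,x)=\|z\|^q-\|x\|^q-q\langle z-x,j_qx\rangle .$$

The convex function $G(t)=D_q(x+th,x)$ satisfies

$$tG'(t)=G(t)+D_q(x,x+th).\tag{2.1}$$

For $u,v\in S$, put $\rho(u,v)=1-\langle u,jv\rangle=D_q(u,v)/q$. Let $M(X)\in[1,\infty]$ be the least constant such that

$$\rho(u,v)\le M(X)\,\rho(v,u),\qquad u,v\in S,$$

with $M(X)=\infty$ if no finite constant works.

Given $x\in S$ and $y\neq0$, we always write

$$b=\|y\|,\quad a=\|x+y\|,\quad \mu=\langle y,jx\rangle,\quad N=N(x,y)=a-1-\mu\in[0,2b].$$

With $\omega(a)=a^q-1-q(a-1)$, we have

$$D_q(x+y,x)=a^q-1-q\mu=qN+\omega(a).\tag{2.2}$$

By homogeneity, $X$ is $q$-optimal exactly when (2.2) is always at most $cb^q$. Convexity shows that $N(x,ty)/t$ is nondecreasing in $t>0$. Also $a^q\le(1-\varepsilon)a+\varepsilon a^2$, so

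$$\omega(a)\le\varepsilon(a-1)^2\le\varepsilon b^2.\tag{2.3}$$

**Proposition 1** (see [10]). The Hilbert metric on the open unit ball $U$ is

$$d(x,y)=\tfrac12\big(F(x,y)+F(y,x)\big),\qquad F(x,y)=\ln\sup_{w\in S}\frac{1-\langle x,jw\rangle}{1-\langle y,jw\rangle}\ge0 .$$

Straight segments are geodesics, and $d(0,x)=\frac12\ln\frac{1+\|x\|}{1-\|x\|}$.

Put $(x|y)=\frac12(d(0,x)+d(0,y)-d(x,y))$. The ball is *Gromov hyperbolic* if, for some $\delta\ge0$,

$$(x|y)\ge\min\{(x|z),(y|z)\}-\delta,\qquad x,y,z\in U.\tag{2.4}$$

The choice of base point is immaterial [4].

**Lemma 2.1** (cf. [11, 12]). The equation $(\tau-1)^\varepsilon+1=\varepsilon\tau$ has a unique root $\tau>1$. Moreover,

$$\tau>2/\varepsilon,\qquad c>1,\qquad c\tau^\varepsilon=(\tau-1)^\varepsilon+1,\qquad c\tau^q=(\tau-1)^q-1+q\tau.\tag{2.5}$$

Equality in $|1+t|^q\le1+qt+c|t|^q$ holds only for $t=0$ and $t=-\tau$. Finally,

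$$1+\varepsilon^\varepsilon-2\varepsilon\le c\le1+\varepsilon^\varepsilon.\tag{2.6}$$

**Proof.** Let $\Phi(t)=(|1+t|^q-1-qt)/|t|^q$. For $t\ge-1$, integrating $|(1+t)^\varepsilon-1|\le|t|^\varepsilon$ gives $\Phi(t)\le1$.

For $\sigma>1$, the derivative of $\Phi(-\sigma)$ has the sign of $(\sigma-1)^\varepsilon+1-\varepsilon\sigma$. This concave function is positive at $1$ and $2$ and tends to $-\infty$. It therefore has a unique zero $\tau>2$, and $\varepsilon\tau>2$. The function $\Phi(-\sigma)$ increases strictly up to $\tau$ and then decreases strictly to $1$. This proves the equality statement, and the value and stationarity at $\tau$ give (2.5).

Now $c=(1-1/\tau)^\varepsilon+\tau^{-\varepsilon}\le1+\varepsilon^\varepsilon$. For the lower bound, take $\sigma=1/\varepsilon$ and use $(\sigma-1)^q\ge\sigma^q-q\sigma^\varepsilon$. We obtain $c\ge1-q\varepsilon+\varepsilon^\varepsilon$. ∎

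**Lemma 2.2.** Suppose that $M(X)\le M<\infty$. Then

$$N(x,y)\le b\Big(\frac{2b}{1+b}\Big)^{1/M}N(x,y/b)\quad\text{if } b\le1,\tag{2.7}$$

$$a+1+\mu\le e^{M/(b-1)}(b+\mu)\quad\text{if } b>1,\tag{2.8}$$

$$a^2\le1+2\mu+b^2+2(M-1)(a+1+\mu).\tag{2.9}$$

**Proof.** Put $n(t)=N(x,ty/b)$ for $0<t<1$. Let $z=x+ty/b$ and $v=z/\|z\|$. Then $n=\|z\|\rho(v,x)$ and

$$tn'-n=\rho(x,v)\ge\frac{n}{M(1+t)}.$$

Hence $t^{-1}n(t)((1+t)/t)^{1/M}$ is nondecreasing, which gives (2.7).

Next, for $0\le t\le1$, put $\varphi(t)=\|y+tx\|$ and $E(t)=\varphi(t)+\mu+t$. Where $\varphi\ne0$, let $v=(y+tx)/\varphi$. Then $E=\varphi\,\rho(v,-x)$ and

$$0\le E'=\rho(-x,v)\le ME/\varphi.$$

If $b>1$, then $\varphi\ge b-1$, and Gronwall's inequality gives (2.8). In all cases,

$$(\varphi^2/2)'\le ME-\varphi=\mu+t+(M-1)E(t)\le\mu+t+(M-1)E(1).$$

Integration gives (2.9). ∎

**Lemma 2.3.** Suppose that $M(X)\le M<\infty$, and put $b_0=2M+1$.

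(1) If $b\le b_0$, then $2-N/b\ge 2/(3M)$.

(2) Let $\varepsilon\le1/(20M)$. Then $X$ is $q$-optimal provided that

$$2-\frac Nb\ge\varepsilon\Big(7+\ln\frac1{\varepsilon b}\Big)\quad\text{whenever }1\le b\le b_0.\tag{2.10}$$

**Proof.** Let $\kappa=e^{1/2}<2$. By (2.8),

$$a\le\kappa(b+\mu)-1-\mu\quad\text{for } b\ge b_0.\tag{2.11}$$

At $b=b_0$, this gives $N\le2b_0-2$. Monotonicity of $N/b$ along rays and $b_0\le3M$ prove (1). For (2) we distinguish three cases.

*Case $b\ge b_0$.* Since $\varepsilon\le1/20$, (2.6) gives $\kappa^q<1.7<c$. If $\mu\ge0$, then $a\le b+1\le\kappa b$, so (2.2) is at most $cb^q$. If $-b\le\mu\le0$, then (2.11) bounds (2.2) by

$$H(\mu)=|\kappa(b+\mu)-1-\mu|^q-1-q\mu .$$

This function is convex. We have $H(0)\le\kappa^qb^q\le cb^q$, and the scalar inequality gives $H(-b)=(b-1)^q-1+qb\le cb^q$.

*Case $1\le b\le b_0$.* We have $\omega(0)=\varepsilon$. From $(b+1)^q\le b^q+q(b+1)^\varepsilon\le b^q+q(1+\varepsilon b)$ we get

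$$\omega(b+1)\le b^q-b+2\varepsilon b.$$

By convexity, the last bound also holds for $\omega(a)$. Using $qN\le N+2\varepsilon b$, (2.10) and $1+t\le e^t$, we obtain

$$D_q(x+y,x)\le b^q+b\big(1+\varepsilon\ln(\varepsilon b)-3\varepsilon\big)\le(1+\varepsilon^\varepsilon)b^q-3\varepsilon b.$$

Since $b^\varepsilon\le(3M)^{1/(20M)}\le3/2$, this is at most $cb^q$ by (2.6).

*Case $b\le1$.* Since $2b/(1+b)\le\sqrt b$, (2.7) gives $N\le b^qN(x,y/b)$. Apply (2.3), and apply (2.10) to the pair $(x,y/b)$. Then

$$b^{-q}D_q(x+y,x)\le N(x,y/b)+3\varepsilon\le2-4\varepsilon+\varepsilon\ln\varepsilon\le c.\qquad∎$$

**Lemma 2.4** (cf. [6]). Suppose that $M(X)\le M<\infty$. On the closed unit ball, the kernel $R(x,y)=1-\langle x,j_2y\rangle$ satisfies

$$R(x,y)\le MR(y,x),\qquad R(x,y)\le2M\big(R(x,z)+R(y,z)\big).\tag{2.12}$$

**Proof.** We have $2R(x,y)=(1-\|x\|^2)+(1-\|y\|^2)+D_2(x,y)$. So it suffices to prove both inequalities for $D_2$. The first follows, for nonzero vectors and then by continuity, from

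$$D_2(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\,\rho(x/\|x\|,y/\|y\|).$$

Put $G(t)=D_2(y+t(x-y),y)$. By (2.1), $tG'\ge(1+1/M)G$, so $2G(1/2)\le2^{-1/M}G(1)$. The quantity

$$D_2(x,z)+D_2(y,z)-2D_2\big(\tfrac{x+y}2,z\big)$$

does not depend on $z$. At $z=y$, it equals $G(1)-2G(1/2)\ge G(1)/(2M)$. This proves the second inequality. ∎

## 3. Main Results

With $\tau$ as in Lemma 2.1, put

$$\lambda=\frac{\tau}{\tau-1},\qquad K=c\lambda^q,\qquad s=\frac{\ln K}{\ln\lambda}>q.$$

These numbers depend only on $q$. For $q=3/2$, we have $\tau=4+2\sqrt2$, $c\approx1.307$ and $s\approx3.19$.

**Theorem 3.1.** Let $X$ be smooth and $1<q<2$. Then $X$ is $q$-optimal if and only if

$$D_q(x+\lambda h,x)\le K\,D_q(x+h,x),\qquad x,h\in X.\tag{3.1}$$

In that case $M(X)<2/(q-1)$, and there is $\gamma_q>0$, depending only on $q$, such that

$$D_q(z,x)\ge\gamma_q\|z-x\|^s(\|x\|+\|z\|)^{q-s},\qquad z\ne x.\tag{3.2}$$

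In particular, a $q$-optimal space is uniformly convex of power type $s$.

**Proof.** Substitute $y=-\tau(x+h)$, so that $x+y=-(\tau-1)(x+\lambda h)$. Expand $\|x+h\|^q$ and $\|x+\lambda h\|^q$ by the definition of $D_q$. This gives

$$\begin{aligned}c\|y\|^q-D_q(x+y,x)={}&(\tau-1)^q\big[KD_q(x+h,x)-D_q(x+\lambda h,x)\big]\\&+\big[c\tau^q-(\tau-1)^q+1-q\tau\big]\|x\|^q\\&+q\tau\big[c\tau^\varepsilon-(\tau-1)^\varepsilon-1\big]\langle h,j_qx\rangle .\end{aligned}$$

The last two brackets vanish by (2.5). Since $h\mapsto y$ is bijective, the equivalence follows.

Assume (3.1), and let $G(t)=D_q(x+th,x)$. By convexity,

$$G'(1)\le\frac{G(\lambda)-G(1)}{\lambda-1}\le\frac{K-1}{\lambda-1}G(1).$$

By (2.5), $K=\lambda(1+(\tau-1)^{-\varepsilon})$. Hence (2.1) yields

$$M(X)\le\frac{K-\lambda}{\lambda-1}=\frac{\tau}{\varepsilon\tau-1}<\frac2\varepsilon .$$

To prove (3.2), normalize $\|x\|+\|z\|=1$ and put $h=z-x$. Choose $L>1$, depending only on $q$, such that $(t-1)^q-1-qt\ge1$ for $t\ge L$. Let $n$ be the least integer with $\lambda^n\|h\|\ge L$. Then $G(\lambda^n)\ge1$. Iterating (3.1), we get

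$$G(1)\ge K^{-n}=\lambda^{-ns}\ge\big(\|h\|/(\lambda L)\big)^s.$$

Finally, let $u,v\in S$ and $m=(u+v)/2$. Then

$$2q(1-\|m\|)\ge2-2\|m\|^q=D_q(u,m)+D_q(v,m)\ge 2^{1+q-2s}\gamma_q\|u-v\|^s.\qquad∎$$

**Theorem 3.2.** Let $X$ be smooth with $M=M(X)<\infty$.

(a) If $0<q-1\le\dfrac1{20M(1+\ln M)}$, then $X$ is $q$-optimal.

(b) For every $q\in(1,2)$ there is $\eta_q>0$, independent of $X$, such that $M\le1+\eta_q$ implies that $X$ is $q$-optimal.

**Proof.** (a) The function $\varepsilon(7+\ln(1/\varepsilon))$ increases on $(0,1)$. At the largest permitted $\varepsilon$, it is at most

$$\frac{10+2\ln M}{20M(1+\ln M)}\le\frac1{2M}.$$

Thus part (1) of Lemma 2.3 verifies (2.10), and part (2) applies.

(b) We may assume $M\le2/q$. For $b\le1$, (2.3) and (2.7) give

$$D_q(x+y,x)\le8b^{1+q/2}+b^2.$$

For every $b$, we have $D_q(x+y,x)\le(b+1)^q-1+qb$. Since $1+q/2>q$ and $c>1$, only a compact set

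$$\Sigma=\{(\mu,b):|\mu|\le b,\ b_1\le b\le b_2\}$$

remains. Here $0<b_1<\tau<b_2$ depend only on $q$. Put

$$\Psi(\mu,b,t)=cb^q+1+q\mu-(1+2\mu+b^2+t)^{q/2}.$$

By (2.9), it suffices to prove $\Psi(\mu,b,t)\ge0$ for $t=2(M-1)(a+1+\mu)$.

The number $\Psi(\mu,b,0)$ is the deficit in (1.2), with constant $c$, for the Euclidean vectors $x_0=(1,0)$ and $y_0=(\mu,\sqrt{b^2-\mu^2})$. The $q$-th power of the Euclidean norm is a constant multiple of $\int|\langle\cdot,\theta\rangle|^qd\theta$, taken over the unit circle. So this deficit is an integral of scalar deficits. By the equality statement of Lemma 2.1, it is positive on $\Sigma$ except at $(-\tau,\tau)$.

At that point, and for $\eta=0$, the derivative of $\mu\mapsto\Psi(\mu,b,\eta(b+\mu))$ is

$$q\big(1-(\tau-1)^{q-2}\big)>0.$$

It stays positive, for small $\eta\ge0$, on a set

$$V=\{|b-\tau|<\beta,\ 0\le b+\mu<\beta\}$$

on which $b>2$. At $\mu=-b$, the function is the nonnegative scalar deficit. It is therefore nonnegative on $V$. Since (2.8) gives $t\le2e^2(M-1)(b+\mu)$ there, this settles $V$ when $M-1$ is small.

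On the compact set $\Sigma\setminus V$, the function $\Psi(\mu,b,0)$ has a positive minimum, and $t\le4(M-1)(b_2+1)$. Uniform continuity finishes the proof. ∎

**Theorem 3.3.** For a smooth real Banach space $X$, the following are equivalent:

(i) $X$ is $q$-optimal for some $q\in(1,2)$;

(ii) $X$ is $q$-optimal for all $q>1$ sufficiently close to $1$;

(iii) $M(X)<\infty$;

(iv) the open unit ball is Gromov hyperbolic in its Hilbert metric.

If $X$ has these properties, so does $X^*$.

**Proof.** Theorems 3.1 and 3.2 show that (i)–(iii) are equivalent. Under these conditions $X$ is uniformly convex and smooth. Hence $X^*$ is smooth, and $j$ is a bijection between the unit spheres. Since $\rho_{X^*}(ju,jv)=\rho(v,u)$, we get $M(X^*)=M(X)$.

(iii)⇒(iv). Let $M=M(X)$, $x,y\in U$ and $w\in S$. By (2.12),

$$R(x,w)\le2MR(x,y)+2M^2R(y,w).$$

Both $R(x,y)$ and $R(y,w)$ are at least $1-\|y\|$. Therefore

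$$e^{F(x,y)}=\sup_{w\in S}\frac{R(x,w)}{R(y,w)}\le4M^2\frac{R(x,y)}{1-\|y\|}.$$

Conversely, choose $w\in S$ with $y=\|y\|w$. Then $R(y,w)=1-\|y\|$ and $R(x,y)\le R(x,w)+1-\|y\|$. So

$$\frac{R(x,y)}{1-\|y\|}\le e^{F(x,y)}+1\le2e^{F(x,y)}.$$

These two bounds, Proposition 1 and the first inequality of (2.12) give

$$(x|y)=-\tfrac12\ln R(x,y)+O(\ln 2M),$$

with an absolute implied constant. Now $R(x,y)\le4M\max\{R(x,z),R(y,z)\}$ proves (2.4).

(iv)⇒(iii). Let $u,v\in S$. If $\rho(u,v)\ge1/2$, then $\rho(v,u)\le4\rho(u,v)$. Otherwise take $\rho(u,v)<t<1/2$, and put $x=(1-t)u$ and $y=(1-t)v$.

By continuity, some $z\in[x,y]$ satisfies $(x|z)=(y|z)$. Since the segment is a geodesic,

$$(x|z)+(y|z)=d(0,z)+(x|y).$$

Hence (2.4) gives $(x|y)\ge d(0,z)-2\delta$. Also $\|z\|\ge\langle z,jv\rangle\ge1-2t$. It follows that

$$d(x,y)=2d(0,x)-2(x|y)\le\ln\frac{2-t}{1-t}+4\delta\le\ln3+4\delta.$$

On the other hand, testing with $ju$ gives

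$$e^{2d(x,y)}\ge e^{F(y,x)}\ge\frac{t+(1-t)\rho(v,u)}{t}\ge\frac{\rho(v,u)}{2t}.$$

Letting $t\downarrow\rho(u,v)$, we conclude that $M(X)\le18e^{8\delta}$. ∎

**Remark 1.** In Example 3, take $u=((1-t^4)^{1/4},-t)$ and $v=((1-t^4)^{1/2},t^2)$. As $t\downarrow0$, we have $\rho(u,v)\ge t^3$ and $\rho(v,u)=O(t^4)$. Thus $M=\infty$, which proves the claim made there.

We turn to $L_p$. Part (a) below follows from known facts and is included for comparison.

**Theorem 3.4.** Let $X$ be a real $L_p$ space of dimension at least two, and let $1<q<2$.

(a) If $1<p\le2$, then $X$ is $q$-optimal exactly when $q\le p$.

(b) For each $q$ there is $p_q>2$ such that $X$ is $q$-optimal whenever $2\le p\le p_q$.

(c) For each $\eta\in(0,1)$ there is $p_0$, depending only on $\eta$, such that for $p\ge p_0$:

- $X$ is $q$-optimal if $q-1\le(1-\eta)\dfrac{\ln4}{p\ln p}$;
- $X$ is not $q$-optimal if $q-1\ge(1+\eta)\dfrac{\ln4}{p\ln p}$.

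**Proof.** (a) For $q\le p\le2$, separable $L_p$ spaces embed isometrically in $L_q$ [3]. Since (1.2) involves only two vectors, Example 2 applies. For $q>p$, the vectors $x=(1,0)$ and $y=(0,t)$ in $\ell_p^2\subset X$ show, as $t\to0$, that $k_q=\infty$.

(b) Let $p>2$, and let $D_p$ denote the scalar Bregman distance of $|\cdot|^p$. For unit vectors, $p\rho(u,v)=\int D_p(u,v)$. For real numbers $\xi\ne\zeta$,

$$\frac{D_p(\xi,\zeta)}{D_p(\zeta,\xi)}=\frac{\int_0^1(1-t)w(t)\,dt}{\int_0^1t\,w(t)\,dt},\qquad w(t)=\Big(\frac{|t-t_0|}{1+|t_0|}\Big)^{p-2},\quad t_0=\frac{\zeta}{\zeta-\xi}.$$

As $p\downarrow2$, we have $w\to1$ in $L_1(0,1)$, uniformly in $t_0$. Hence $M(X)\to1$, and Theorem 3.2(b) applies.

(c) Let $p'=p/(p-1)$. Example 2, Theorem 3.1 and duality give the upper bound in

$$p-1\le M(X)\le2(p-1).\tag{3.3}$$

For the lower bound, take $u=(1,0)$ and $v=(1,t)/(1+t^p)^{1/p}$. Then $\rho(u,v)/\rho(v,u)\to p-1$ as $t\downarrow0$. All asymptotic notation below refers to $p\to\infty$ and is uniform in $X$ and in the vectors.

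*Sufficiency.* We first show that

$$2-\frac Nb\ge\frac{\ln4-o(1)}p\quad\text{for } b\le\frac p{\ln p}.\tag{3.4}$$

By monotonicity, we may take $b=p/\ln p$. Put

$$f=jx,\quad g=j(x+y),\quad \theta=p'-1,\quad \Delta=1-\langle x,g\rangle\ge0.$$

Then

$$N=\langle y,g-f\rangle-\Delta\le b\|f-g\|_{p'}-\Delta.\tag{3.5}$$

Since $x=|f|^\theta\operatorname{sgn}f$,

$$p'\Delta=\int\big(|g|^{p'}+\theta|f|^{p'}-p'g|f|^\theta\operatorname{sgn}f\big).$$

The integrand is nonnegative, and it is at least $|g|^{p'}$ on $\Omega=\{fg<0\}$. Thus $\int_\Omega|g|^{p'}\le p'\Delta$.

Outside $\Omega$, we have $|f-g|^{p'}\le|f|^{p'}+|g|^{p'}$. On $\Omega$, convexity gives, with $\beta=1/\ln p$,

$$|f-g|^{p'}\le(1-\beta)^{-\theta}|f|^{p'}+\beta^{-\theta}|g|^{p'}.$$

Consequently,

$$\|f-g\|_{p'}^{p'}\le1+(1-\beta)^{-\theta}+p'(\beta^{-\theta}-1)\Delta=2+o(1/p)+O\Big(\frac{\ln\ln p}p\Big)\Delta.$$

Use $(2+t)^{1/p'}\le2^{1/p'}+t$ for $t\ge0$ in (3.5). The coefficient of $\Delta$ is negative for large $p$, because $1/b=\ln p/p$. So $N/b\le2^{1-1/p}+o(1/p)$, which is (3.4).

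Now apply Lemma 2.3 with $M=2p$. In the range concerned, the right side of (2.10) increases with $\varepsilon$. It therefore suffices to check (2.10) at $\varepsilon=(1-\eta)\ln4/(p\ln p)$.

For $1\le b\le p/\ln p$, that side is at most $(1-\eta+o(1))\ln4/p$, and (3.4) applies. For $p/\ln p\le b\le4p+1$, it is $O(\ln\ln p/(p\ln p))$, whereas the left side is at least $1/(3p)$ by Lemma 2.3(1). Hence $X$ is $q$-optimal.

*Necessity.* If $\varepsilon\ge2/(p-1)$, then (3.3) and Theorem 3.1 exclude $q$-optimality. So assume $\varepsilon<2/(p-1)$. In $\ell_p^2$, take

$$x=\big((1-p^{-2})^{1/p},\,p^{-2/p}\big),\qquad y=2^{-1/p}b\,(-1,1),\qquad b=\ln^2p.$$

Then

$$-\mu/b\ge2^{-1/p}-O(p^{-2}),\qquad a\ge p^{-2/p}+2^{-1/p}b\ge b.$$

Since $1-p^{-2/p}\le2\ln p/p$, we get $N/b\ge2-\gamma$ with $\gamma=(\ln4+o(1))/p$. Also $\omega(a)\ge\omega(b)\ge b^q-qb$. Thus (2.2) gives

$$k_q(X)\ge1+(1-\gamma)b^{-\varepsilon}.$$

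By (2.6), this exceeds $c$ as soon as

$$\varepsilon\ln\frac1{\varepsilon b}>-\ln(1-\gamma).$$

Our upper bound on $\varepsilon$ gives $\ln(1/(\varepsilon b))\ge(1-o(1))\ln p$. The required inequality therefore holds for large $p$ whenever $\varepsilon\ge(1+\eta)\ln4/(p\ln p)$. ∎

**Remark 2.** By (3.3) and duality, the $q$-optimal space $L_q[0,1]$ has $M\ge1/(q-1)$. So the bound on $M$ in Theorem 3.1 is sharp within a factor of $2$. By (3.3) and part (c), the range in Theorem 3.2(a) is sharp up to an absolute factor. In particular, its logarithm cannot be removed.

**Remark 3.** Heinävaara [7] proved that two-dimensional real subspaces of matrices with the Schatten $p$-norm embed isometrically in $L_p$. Hence Theorem 3.4 also holds for $n\times n$ matrices with this norm, uniformly in $n\ge2$.

We have not determined the exact set of admissible $p$ for a fixed $q$, nor whether the admissible $q$ for a given space always form an interval. We also leave open whether every superreflexive space has an equivalent norm satisfying the conditions of Theorem 3.3.

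## 4. Applications

### 4.1. Application to forward-backward splitting

Recall that $A$ is $\alpha$-inverse strongly accretive of order $q$ if

$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q.$$

The basic estimate of [8], quoted as Lemma 2.5 in [13], assumes uniform convexity and contains a gauge depending on the space. In a $q$-optimal space that assumption is automatic, and the gauge can be taken to be a power with constants depending only on $q$.

**Theorem 4.1.** Let $X$ be $q$-optimal with $1<q<2$. Let $A:X\to X$ be $\alpha$-inverse strongly accretive of order $q$, let $B$ be m-accretive, and let $0<r\le(\alpha q/c_q)^{1/(q-1)}$. For $x\ne y$, put

$$w=x-y-r(Ax-Ay),\qquad z=T_rx-T_ry.$$

Then

$$\|z\|^q\le\|x-y\|^q-r(\alpha q-c_qr^{q-1})\|Ax-Ay\|^q-\gamma_q\frac{\|w-z\|^s}{(2\|x-y\|)^{s-q}}.$$

**Proof.** As in [8], (1.2) bounds $\|w\|^q$ by the first two terms on the right. Accretivity of $B$ gives $\langle w-z,j_qz\rangle\ge0$, so $\|z\|^q\le\|w\|^q-D_q(w,z)$. In particular, $\|z\|\le\|w\|\le\|x-y\|$. Now apply (3.2). ∎

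The range (1.1) is a sufficient one. We do not claim that it is the largest range in which $T_r$ is nonexpansive.

### 4.2. Application to the von Bahr–Esseen inequality

The next result says where the sharp scalar inequality of Pinelis [11] survives with the same constant.

**Theorem 4.2.** Let $X$ be smooth and $1<q<2$. The inequality

$$\mathbb E\|Z_n\|^q\le\mathbb E\|Z_0\|^q+c_q\sum_{i=1}^n\mathbb E\|Z_i-Z_{i-1}\|^q\tag{4.1}$$

holds for all $q$-integrable $X$-valued martingales if and only if $X$ is $q$-optimal. Consequently, it holds for some $q\in(1,2)$ exactly when the unit ball is Gromov hyperbolic in its Hilbert metric.

**Proof.** If $X$ is $q$-optimal, apply (1.2) to each increment and take expectations. The linear terms vanish, and summation gives (4.1).

Conversely, let $Z_0=x$. Let $Z_1-Z_0$ equal $y$ with probability $t$ and $-ty/(1-t)$ with probability $1-t$. Subtract $\|x\|^q$ in (4.1), divide by $t$, and let $t\downarrow0$. The result is (1.2) with constant $c_q$. The last assertion follows from Theorem 3.3. ∎
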